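\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\ff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
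\newcommand{\ran}{\operatorname{ran}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\prox}[2]{\overleftarrow{\operatorname{prox}}^{\phi}_{#1}#2}
\newcommand{\ave}{\PP^{\phi}_{\lambda}(f_1,f_2,\alpha)}

\begin{document}

\title{\sffamily Rigidity and convexity defect of the Bregman proximal average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Fix a $1$-coercive Legendre function $\phi$ on $\RR^n$, $n\ge2$. Consider a rule for combining two functions that commutes with adding a linear function, returns $f$ on the pair $(f,f)$, and has a continuous single-valued Bregman proximal mapping that can be evaluated exactly by finitely many adaptive proximal calls. We prove that, on real-valued strictly convex functions, every such rule has the proximal mapping of a Bregman proximal average. When $\phi$ has a continuous positive definite Hessian, we find the least multiple of $\phi$ that makes all averages of convex functions convex. For nontrivial weights it is zero exactly when the Bregman distance is jointly convex, which answers a question of Wang and Bauschke. Otherwise, minimizing the average associated with $m$ copies of $\phi$ takes a number of proximal calls exponential in $m$.
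\end{abstract}

\section{Introduction}

Moreau \cite{Moreau} observed that convex combinations of proximal mappings are proximal mappings. The function behind such a combination is the proximal average \cite{BMR,BGLW}. Wang and Bauschke \cite{WB} carried the construction over to the Bregman distance $D_\phi$ of a Legendre function $\phi$. Two proximal calls still evaluate the proximal mapping of their average $\PP$, but the average of two convex functions may now be nonconvex. They prove that $\lambda\PP+\phi$ is always convex, and that convexity of the symmetrized Bregman distance suffices for $\PP$ to inherit convexity \cite[Theorems 3.3(iv) and 4.5]{WB}. They ask what convexity of all averages implies about $\phi$, and on the real line they deduce separate convexity of $D_\phi$ \cite[Proposition 4.9]{WB}.

These results might be improved by a better analysis of the average, or by a better average. We determine what the first route can give, and we close the second for a large class of constructions.

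Our main result is a rigidity theorem in dimension $n\ge2$. Suppose that a rule commutes with adding linear functions, and that its proximal mapping is single-valued, continuous, and computed exactly by finitely many proximal calls. Then, on real-valued strictly convex inputs, this mapping is a constant plus a fixed positive combination of nonadaptive calls. If the rule also returns $f$ on $(f,f)$, it is a Bregman proximal average. The points, step sizes and number of calls may depend on earlier answers in any way, even nonmeasurably.

For $\phi$ with a continuous positive definite Hessian and a weight in $]0,1[$, we then compute the least $\kappa\in[0,1]$ for which $\lambda\PP+\kappa\phi$ is convex for all convex inputs. By rigidity, this is also a lower bound for every competing rule of the kind just described. It equals $0$ if and only if $D_\phi$ is jointly convex. It equals $1$ for $\phi=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$, so that convex inputs give no better constant there than nonconvex ones. Whenever it is positive, minimizing the average on a product of $m$ copies of the space requires exponentially many calls.

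The closest earlier results treat more restricted ways of combining operators. Combettes \cite{Com} constructs transformations that preserve proximal mappings and explains why compositions tend not to do so; see also \cite{BSW}. Adly, Bourdin and Caubet \cite{ABC} exclude a family of closed formulas for the proximal mapping of a sum. Ryu \cite{Ryu} characterizes Douglas--Rachford splitting among methods built from resolvents and fixed linear operations. Boudou, Le Bars, Gupta and Bellet \cite{BLGB} show that an aggregation of gradients taken at one common point preserves monotonicity only if it is positively affine. This is a one-round counterpart of our theorem; the difficulty here comes from adaptivity. On the convexity side, Bauschke and Borwein \cite{BB} characterize joint convexity of $D_\phi$, and Laude and Patrinos \cite{LP} extend the sufficient condition of \cite{WB} to averages of anisotropically smooth functions. The case $\kappa=0$ of our criterion is analogous to the theorem of Figalli, Kim and McCann \cite{FKM} relating convexity of the set of $c$-convex functions to nonnegative cross-curvature.

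\textbf{Outline of the paper.} Section~\ref{s:aux} prepares the tools on proximal calls and convex interpolation. Rigidity is proved in Section~\ref{s:rigid}. Section~\ref{s:convex} computes the loss of convexity and shows that the restriction $n\ge2$ is needed for the lower bound on competing rules. Section~\ref{s:min} gives the lower bound for minimization.

\textbf{Notation and standing assumptions.} We follow \cite{Rock}. The closed unit ball is $\BB$, the closed ball with center $p$ and radius $\rho$ is $\BB(p,\rho)$, the support function of a set $V$ is $\sigma_V$, and $\preceq$ is the Loewner order. We fix $\lambda>0$ and assume:
\begin{itemize}
\item[\bfseries A1] $\phi\in\Gamma_0(\RR^n)$ is a Legendre function, and $U:=\inte\dom\phi$.
\item[\bfseries A2] $\phi$ is $1$-coercive.
\end{itemize}
Thus $\nabla\phi\colon U\to\RR^n$ is a homeomorphism with inverse $\nabla\phi^*$. Let $\Gamma$ be the set of $f\in\Gamma_0(\RR^n)$ whose domain meets $U$, and let $\CC\subseteq\Gamma$ be the set of real-valued strictly convex functions on $\RR^n$. For a pair $\ff=(f_1,f_2)$ and $u\in\RR^n$, put
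\[
\ff-u:=(f_1-\scal u\cdot,\ f_2-\scal u\cdot).
\]
For $y\in U$, $\gamma>0$ and $f\colon\RR^n\to\,]-\infty,+\infty]$, put
\[
D_\phi(x,y):=\phi(x)-\phi(y)-\scal{\nabla\phi(y)}{x-y},\qquad
\prox\gamma f(y):=\argmin\big(f+\tfrac1\gamma D_\phi(\cdot,y)\big).
\]
We write $f\sim g$ if $\prox\lambda f=\prox\lambda g$ on $U$.

\begin{definition}[\cite{WB}]
For $\ff\in\Gamma^2$ and $\alpha\in[0,1]$, the \emph{Bregman proximal average} is $+\infty$ off $\dom\phi$, and on $\dom\phi$ it is
\[
\ave:=\Big[\alpha\big(f_1+\tfrac1\lambda\phi\big)^*+(1-\alpha)\big(f_2+\tfrac1\lambda\phi\big)^*\Big]^*-\tfrac1\lambda\phi .
\]
\end{definition}

\begin{definition}
A \emph{call} is a triple $k=(i,\gamma,y)\in\{1,2\}\times\,]0,+\infty[\,\times U$. Its \emph{index} is $i(k):=i$, and its \emph{answer} on $\ff\in\Gamma^2$ is $P_k\ff:=\prox\gamma{f_i}(y)$. A \emph{procedure} is any map that assigns to each finite, possibly empty, list of answers either a next call or an output in $\RR^n$. It is \emph{finite} if it stops on every $\ff\in\Gamma^2$.
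\end{definition}

No uniform bound on the number of calls is required.

\begin{definition}
A \emph{rule} $\MM$ assigns to each $\ff\in\CC^2$ a function $\MM(\ff)\colon\RR^n\to\,]-\infty,+\infty]$. We consider four properties of a rule.
\begin{itemize}
\item[\bfseries M1] For each $\ff\in\CC^2$, the mapping $\prox\lambda{\MM(\ff)}$ is single-valued and continuous on $U$.
\item[\bfseries M2] For each $y\in U$, some finite procedure outputs $\prox\lambda{\MM(\ff)}(y)$ on every $\ff\in\CC^2$.
\item[\bfseries M3] $\MM(\ff-u)\sim\MM(\ff)-\scal u\cdot$ for all $\ff\in\CC^2$ and $u\in\RR^n$.
\item[\bfseries M4] $\MM(f,f)\sim f$ for all $f\in\CC$.
\end{itemize}
The rule is \emph{nondegenerate} if neither $f_1$ alone nor $f_2$ alone determines $\prox\lambda{\MM(\ff)}$.
\end{definition}

Property \textbf{M1} is automatic when $\MM(\ff)\in\Gamma$. The arithmetic average satisfies \textbf{M1}, \textbf{M3} and \textbf{M4}, and the Bregman proximal average satisfies all four. A rule defined on all of $\Gamma^2$ can be restricted to $\CC^2$, so our lower bounds apply to it as well.

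\section{Auxiliary results on proximal calls and interpolation}\label{s:aux}

\subsection{Proximal calls and the average}

For a call $k=(i,\gamma,y)$, let $\phi_k:=\frac1\gamma D_\phi(\cdot,y)$.

\begin{fact}[{\cite[Proposition 2.10(iii) and its proof]{WB}}]\label{f:prox}
Let $\ff\in\Gamma^2$, and let $k$ be a call of index $i$. Then $P_k\ff$ is the unique $p\in U$ with $-\nabla\phi_k(p)\in\partial f_i(p)$. The function $(f_i+\phi_k)^*$ is finite and $C^1$ on $\RR^n$, and $P_k(\ff-u)=\nabla(f_i+\phi_k)^*(u)$.
\end{fact}

\begin{lemma}\label{l:calls}
Calls have the following properties.
\begin{enumerate}
\item\label{i:one} If $k\ne k'$ have the same index, then $\nabla\phi_k(p)=\nabla\phi_{k'}(p)$ for at most one $p\in U$.
\item\label{i:cont} If a sequence $\ff^j$ converges pointwise to $\ff$ in $\CC^2$, then $P_k\ff^j\to P_k\ff$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i:one}: The equation reads $(\frac1\gamma-\frac1{\gamma'})\nabla\phi(p)=\frac1\gamma\nabla\phi(y)-\frac1{\gamma'}\nabla\phi(y')$, and $\nabla\phi$ is injective.

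\ref{i:cont}: The convergence is locally uniform \cite[Theorem 10.8]{Rock}. Take a closed ball in $U$ centered at $P_k\ff$. For large $j$, the convex function $f^j_{i(k)}+\phi_k$ is smaller at the center than anywhere on the boundary sphere. Its minimizer therefore lies in the ball.
\end{proof}

\begin{fact}\label{f:ave}
Let $\ff\in\Gamma^2$ and $\alpha\in[0,1]$. Put $\PP:=\ave$, $G_i:=(f_i+\phi/\lambda)^*$ and $G:=\alpha G_1+(1-\alpha)G_2$.
\begin{enumerate}
\item\label{i:min} If $0<\alpha<1$ and $x\in\dom\phi$, then
\begin{equation}\label{e:min}
\PP(x)=\min_{\alpha x_1+(1-\alpha)x_2=x}\Big[\alpha\big(f_1+\tfrac1\lambda\phi\big)(x_1)+(1-\alpha)\big(f_2+\tfrac1\lambda\phi\big)(x_2)\Big]-\tfrac1\lambda\phi(x).
\end{equation}
\item\label{i:sum} $\prox\lambda\PP=\alpha\,\prox\lambda{f_1}+(1-\alpha)\prox\lambda{f_2}$.
\item\label{i:range} If $\ff\in\CC^2$, then each $x\in U$ equals $\nabla G(u)$ for some $u$. For $0<\alpha<1$, the minimum in \eqref{e:min} is then attained at $(\nabla G_1(u),\nabla G_2(u))\in U\times U$.
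\end{enumerate}
\end{fact}

\begin{proof}
\ref{i:min}\&\ref{i:sum}: These are the convex cases of \cite[Theorem 3.3(i),(vii)]{WB}. They need only \textbf{A1}--\textbf{A2}. Indeed, the $G_i$ are finite and $C^1$, so \eqref{e:min} follows from \cite[Theorem 16.4]{Rock}. Moreover, $\PP+\phi/\lambda=G^*$, and $\nabla G(u)$ is the only minimizer of $G^*-\scal u\cdot$.

\ref{i:range}: The function $G^*$ is finite on $U$, so there is $u\in\partial G^*(x)$. This $u$ is a subgradient of $f_i+\phi/\lambda$ at $\nabla G_i(u)$ for both $i$, which proves optimality.
\end{proof}

\subsection{Prescribing a convex function near finitely many points}

\begin{lemma}\label{l:shape}
Let $f\in\CC$, and let $X\subseteq\RR^n$ be finite and nonempty. For each $p\in X$, let $V_p\subseteq\partial f(p)$ be nonempty, compact and convex.
\begin{enumerate}
\item\label{i:shape} There are $\rho,\varepsilon>0$ such that the balls $\BB(p,\rho)$ are disjoint and the following is true. If functions $h_p\in\CC$ satisfy $|h_p-\sigma_{V_p}|\le\varepsilon$ on $(1+\operatorname{diam}X)\BB$, then some $g\in\CC$ satisfies
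\[
g(p+d)=f(p)+h_p(d)\qquad(p\in X,\ \|d\|\le\rho).
\]
\item\label{i:dense} Let $V_p^\delta$ be compact convex sets with $V_p\subseteq V_p^\delta\subseteq V_p+\delta\BB$. For small $\delta>0$ there are $f^\delta\in\CC$ with $\partial f^\delta(p)=V_p^\delta$ for all $p\in X$, such that $f^\delta\to f$ pointwise as $\delta\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i:shape}: Let $\ell_p:=f(p)+\sigma_{V_p}(\cdot-p)\le f$. Strict convexity gives $\ell_{p'}(p)<f(p)=\ell_p(p)$ for $p'\ne p$. Choose $\rho\le1$ and $\varepsilon$ so that $\ell_p>\ell_{p'}+2\varepsilon$ on $\BB(p,\rho)$ whenever $p'\ne p$. Then take $g:=\max_p\big(f(p)+h_p(\cdot-p)\big)$.

\ref{i:dense}: Let $g^\delta$ be this maximum for $h_p=\sigma_{V_p^\delta}+\delta\|\cdot\|^2$, and put $f^\delta:=\max\{f-\delta,g^\delta\}$. For small $\delta$, we have $f^\delta=g^\delta$ near each $p$. Also $g^\delta\to\max_p\ell_p\le f$ pointwise.
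\end{proof}

In the situation of \ref{i:shape}, we say that $g$ has \emph{shape} $h_p$ at $p$. For pairs, the lemma is applied to each component separately. A component with no prescribed point is left unchanged.

\subsection{Records and simple maps}

A \emph{record} is a finite set $\tau\subseteq\{1,2\}\times U\times\RR^n$. Put
\[
\CC_\tau:=\{\ff\in\CC^2: v\in\partial f_i(p)\text{ for all }(i,p,v)\in\tau\},\qquad
V_\tau(i,p):=\conv\{v:(i,p,v)\in\tau\}.
\]
A point $p$ is an \emph{$i$-node} of $\tau$ if $V_\tau(i,p)\ne\varnothing$. Recording the answer $z\in U$ to a call $k$ gives
\[
\tau[k,z]:=\tau\cup\{(i(k),z,-\nabla\phi_k(z))\},\qquad
\CC_{\tau[k,z]}=\{\ff\in\CC_\tau:P_k\ff=z\}.
\]
The call $k$ is \emph{forced} by $\tau$ if $-\nabla\phi_k(p)\in V_\tau(i(k),p)$ for some $p$. In that case $P_k\equiv p$ on $\CC_\tau$. Otherwise $k$ is \emph{free} for $\tau$.

\begin{lemma}\label{l:free}
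Suppose that $\CC_\tau\ne\varnothing$ and that $k$ is free for $\tau$. Let $Z(\tau,k)$ be the set of points of $P_k(\CC_\tau)$ that are not $i(k)$-nodes of $\tau$. Then $Z(\tau,k)$ is nonempty, open and connected.
\end{lemma}

\begin{proof}
Let $\mathcal E$ consist of those $\ff\in\CC_\tau$ with $\partial f_i(p)=V_\tau(i,p)$ at every $i$-node $p$, for $i=1,2$. This set is nonempty by Lemma~\ref{l:shape}\ref{i:dense} and convex by the sum rule. Since $k$ is free, $P_k(\mathcal E)\subseteq Z(\tau,k)$.

Conversely, let $z=P_k\ff\in Z(\tau,k)$ with $\ff\in\CC_\tau$. For a small $\delta>0$, use the shapes $\sigma_{V_\tau(i,p)}+\delta\|\cdot\|^2$ at the nodes. In component $i(k)$, use at $z$ the shape
\[
d\mapsto\scal{-\nabla\phi_k(z')-2\delta(z'-z)}d+\delta\|d\|^2 .
\]
For every $z'$ close to $z$, this gives $\bg\in\mathcal E$ with $P_k\bg=z'$. Hence $Z(\tau,k)=P_k(\mathcal E)$, and this set is open. It is connected because $P_k$ is continuous along segments in $\mathcal E$, by Lemma~\ref{l:calls}\ref{i:cont}.
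\end{proof}

\begin{definition}
A map $\Phi\colon\CC^2\to\RR^n$ is \emph{conservative} if, for each $\ff\in\CC^2$, the field $u\mapsto\Phi(\ff-u)$ is the gradient of a $C^1$ function on $\RR^n$. It is \emph{simple} on $\mathcal D\subseteq\CC^2$ if
\begin{equation}\label{e:simple}
\Phi=w+\sum_k\mu(k)P_k\quad\text{on }\mathcal D
\end{equation}
for some $w\in\RR^n$ and some finitely supported real function $\mu$ on the set of calls.
\end{definition}

Each $P_k$ is conservative by Fact~\ref{f:prox}.

\begin{lemma}\label{l:sign}
Suppose that \eqref{e:simple} holds on $\CC^2$. If $u\mapsto\Phi(\ff-u)$ is monotone for every $\ff\in\CC^2$, then $\mu\ge0$. If $\Phi=0$, then $\mu=0$ and $w=0$.
\end{lemma}

\begin{proof}
Fix $k_*\in\supp\mu$. By Lemma~\ref{l:calls}\ref{i:one}, there is $p\in U$ with $\nabla\phi_k(p)\ne\nabla\phi_{k_*}(p)$ for all other $k\in\supp\mu$ of index $i(k_*)$. Let $f:=\|\cdot-p\|^2-\scal{\nabla\phi_{k_*}(p)}\cdot$. On the pair $(f,f)$, the call $k_*$ has answer $p$, and those other calls do not.

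For each $k\in\supp\mu\setminus\{k_*\}$, with answer $p_k$, give component $i(k)$ the shape $\scal{\nabla f(p_k)}d+\delta\|d\|+\delta\|d\|^2$ at $p_k$. Give component $i(k_*)$ the shape $\scal{\nabla f(p)}d+\delta\|d\|^2$ at $p$. Let $\bg$ be the resulting pair. For small $u\ne0$ we have $P_k(\bg-u)=p_k$, while $p_u:=P_{k_*}(\bg-u)$ solves
\[
u=2\delta(p_u-p)+\nabla\phi_{k_*}(p_u)-\nabla\phi_{k_*}(p).
\]
Thus $\scal u{p_u-p}>0$ and $\Phi(\bg-u)-\Phi(\bg)=\mu(k_*)(p_u-p)$. Monotonicity gives $\mu(k_*)\ge0$. For the last assertion, apply this to $\Phi$ and to $-\Phi$.
\end{proof}

\subsection{A lemma on functions of two variables}

The next lemma is the reason that procedures need no regularity. Its Baire category argument is in the spirit of Chernoff and Royden \cite{CR}.

\begin{lemma}\label{l:baire}
Let $I$ be an open interval and let $\Delta\colon I\times I\to\RR$. Suppose that each $\Delta(b,\cdot)$ has a Lipschitz derivative $E(b,\cdot)$. Suppose also that, for each $c\in\RR$, the function $b\mapsto\Delta(b,b+c)$ is $C^1$ where defined, with derivative $E(b,b+c)$. Then $\Delta(b,s)$ does not depend on $b$.
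\end{lemma}

\begin{proof}
Let $L(b)<+\infty$ be the least Lipschitz constant of $E(b,\cdot)$. Since $E(b+h,s+h)\to E(b,s)$ as $h\to0$, the function $L$ is lower semicontinuous. For fixed $(b,s)$ and $h\to0$,
\begin{align*}
&\Delta(b+h,s+h)-\Delta(b,s)=hE(b,s)+o(h),\\
&|\Delta(b+h,s+h)-\Delta(b+h,s)-hE(b+h,s+h)|\le L(b+h)h^2 .
\end{align*}
Consequently,
\begin{equation}\label{e:baire}
|\Delta(b+h,s)-\Delta(b,s)|\le o(|h|)+L(b+h)h^2 .
\end{equation}

Let $O$ be the open set of points near which $b\mapsto\Delta(b,\cdot)$ is constant, and suppose that $K:=I\setminus O\ne\varnothing$. By Baire's theorem, there are $L_0$ and an open interval $I'\subseteq I$ meeting $K$ such that $L\le L_0$ on $K\cap I'$. Each component of $O\cap I'$ has an endpoint $b\in K\cap I'$. On that component, $\Delta(b',\cdot)$ and $L(b')$ do not depend on $b'$. Letting $b'\to b$ in \eqref{e:baire} gives $\Delta(b',\cdot)=\Delta(b,\cdot)$, so $L(b')\le L_0$.

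Hence $L\le L_0$ on all of $I'$. Now \eqref{e:baire} shows that $\partial\Delta/\partial b=0$ on $I'\times I$. Thus $I'\subseteq O$, a contradiction.
\end{proof}

\section{Rigidity of the Bregman proximal average}\label{s:rigid}

We first show that branching on the answer to one call cannot produce a new conservative map.

\begin{proposition}\label{p:step}
Let $n\ge2$, let $\Phi$ be conservative, let $\tau$ be a record, and let $k_0$ be a call. If $\Phi$ is simple on $\CC_{\tau[k_0,z]}$ for every $z\in U$, then $\Phi$ is simple on $\CC_\tau$.
\end{proposition}

\begin{proof}
There is nothing to prove if $\CC_\tau=\varnothing$ or if $k_0$ is forced. Otherwise put $i_0:=i(k_0)$, $Z:=Z(\tau,k_0)$ and $\tau_z:=\tau[k_0,z]$. For each $z\in Z$, choose a representation
\begin{equation}\label{e:branch}
\Phi=w_z+\sum_k\mu_z(k)P_k\quad\text{on }\CC_{\tau_z}
\end{equation}
in which $\mu_z$ vanishes on the calls forced by $\tau_z$. This is possible because their answers can be absorbed into $w_z$.

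Let $\mathcal F$ be the set of calls other than $k_0$ that are free for $\tau$. Then $\supp\mu_z\subseteq\mathcal F$. For $k\in\mathcal F$, put
\[
Z_k:=\{z\in Z:k\text{ is free for }\tau_z\}.
\]
If $z\in Z\setminus Z_k$, then $i(k)=i_0$ and $\nabla\phi_k(z)=\nabla\phi_{k_0}(z)$. So $Z\setminus Z_k$ has at most one point. Since $n\ge2$, Lemma~\ref{l:free} shows that $Z_k$ is open and connected.

\medskip\noindent
\emph{Step 1: Moving one answer along a line while keeping the record fixed.}
Fix $z_0\in Z$, a pair $\ff\in\CC_{\tau_{z_0}}$ and a unit vector $e$. Let $v_0:=-\nabla\phi_{k_0}(z_0)$. For a fixed small $\delta>0$ and all $|c|\le\delta$, Lemma~\ref{l:shape}\ref{i:shape} gives pairs $\bg_c$ with the shapes
\begin{align*}
&\sigma_{V_\tau(i,p)}(d)+\delta\|d\|+\delta\|d\|^2&&\text{at each $i$-node $p$ of $\tau$, in component $i$},\\
&\scal{v_0+ce}d+\delta\dist(d,\RR e)+\delta\|d\|^2&&\text{at $z_0$, in component $i_0$},
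\end{align*}
on balls whose radius $\rho$ does not depend on $c$. The first shapes ensure that $\bg_c-u\in\CC_\tau$ for $\|u\|\le\delta$.

For small $|t|$, put
\[
a(t):=\nabla\phi_{k_0}(z_0+te)-\nabla\phi_{k_0}(z_0),\qquad \beta(t):=2\delta t+\scal e{a(t)} .
\]
The subdifferential of component $i_0$ of $\bg_c$ at $z_0+te$ is $v_0+(c+2\delta t)e+\delta(\BB\cap e^\perp)$. By Fact~\ref{f:prox}, $P_{k_0}(\bg_c-u)=z_0+te$ whenever
\[
\scal eu-c=\beta(t)\quad\text{and}\quad\|u-a(t)\|\le\delta .
\]
The function $\beta$ is continuous and strictly increasing, with $\beta(0)=0$. Put $z(b):=z_0+\beta^{-1}(b)e$. Then there is $r\in\,]0,\delta/2]$ such that $z(b)\in Z$ for $|b|<2r$ and
\begin{equation}\label{e:move}
\bg_c-u\in\CC_{\tau_{z(b)}},\quad b=\scal eu-c,\qquad\text{whenever }\|u\|<r,\ |c|<r .
\end{equation}
Only the displayed shapes were used. So \eqref{e:move} holds, with the same $r$, for all pairs having these shapes on these balls.

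\medskip\noindent
\emph{Step 2: For each $k_*\in\mathcal F$, the coefficient $\mu_z(k_*)$ is constant on $Z_{k_*}$.}
Any two points of $Z_{k_*}$ are joined by a polygonal path in $Z_{k_*}$. It therefore suffices to fix $z_0\in Z_{k_*}$ and a unit vector $e$, and to prove constancy on $z_0+\RR e$ near $z_0$.

Let $i_*:=i(k_*)$. By Lemma~\ref{l:free}, choose $\ff\in\CC_{\tau_{z_0}}$ such that $p_*:=P_{k_*}\ff$ is not an $i_*$-node of $\tau_{z_0}$. In Step 1, prescribe one more shape, so that component $i_*$ of $\bg_c$ agrees on $\BB(p_*,\rho)$, up to a constant, with
\[
q(x):=-\scal{\nabla\phi_{k_*}(p_*)}{x-p_*}+\delta\|x-p_*\|^2 .
\]
Let $\psi$ be any $C^2$ function with compact support $Y\subseteq U\cap\inte\BB(p_*,\rho)$ and with $\|\nabla^2\psi\|\le\delta$. Let $\bg_c^\psi$ be obtained by adding $\psi$ to component $i_*$. This component remains strictly convex near every point, so $\bg_c^\psi\in\CC^2$. The pair $\bg_c^\psi$ also satisfies \eqref{e:move}, and $r$ does not depend on $\psi$.

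Put $W_k:=(q+\psi+\phi_k)^*-(q+\phi_k)^*$ if $i(k)=i_*$, and $W_k:=0$ otherwise. Since $q$ and $q+\psi$ are strongly convex, $\nabla W_k$ is Lipschitz. We claim that
\begin{equation}\label{e:response}
P_k(\bg_c^\psi-u)-P_k(\bg_c-u)=\nabla W_k(u).
\end{equation}
Only the case $i(k)=i_*$ needs proof. Let $g$ be component $i_*$ of $\bg_c$. Let $x_1,x_2,x_3,x_4$ minimize $h+\phi_k-\scal u\cdot$ for $h=g,\ g+\psi,\ q,\ q+\psi$, respectively. Each of these four problems has exactly one local minimizer. Hence $x_1=x_2$ if either point is outside $Y$, and the same holds for $x_3,x_4$. Likewise $x_1=x_3$ if either point is in $Y$, and the same holds for $x_2,x_4$. So all four points lie in $Y$ or none does. In both cases $x_2-x_1=x_4-x_3$, which is \eqref{e:response}.

Let $W(b,u):=\sum_k\mu_{z(b)}(k)W_k(u)$. Since $\Phi$ is conservative, there are $C^1$ functions $H_c$ with $\nabla H_c(u)=\Phi(\bg_c^\psi-u)-\Phi(\bg_c-u)$. By \eqref{e:branch}--\eqref{e:response},
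\[
\nabla H_c(u)=(\nabla_uW)(b,u)\quad\text{at }b=\scal eu-c,\qquad\|u\|<r,\ |c|<r .
\]
Fix $\eta\perp e$ with $\|\eta\|<r/2$. For $b,s\in I:=\,]-r/2,r/2[$, put
\[
\Delta(b,s):=W(b,se+\eta)-W(b,se).
\]
The value $\scal eu$ is constant on the segment from $se$ to $se+\eta$. Integrating along this segment gives
\[
\Delta(s-c,s)=H_c(se+\eta)-H_c(se).
\]
The right side is $C^1$ in $s$, with derivative $(\partial_s\Delta)(b,s)$ evaluated at $b=s-c$. By Lemma~\ref{l:baire}, $\Delta$ does not depend on $b$. Now fix $b\in I$ and put $\nu:=\mu_{z(b)}-\mu_{z_0}$. We have shown that, for every admissible $\psi$,
\begin{equation}\label{e:flat}
\sum_k\nu(k)W_k(u)=\sum_k\nu(k)W_k(u')\qquad\text{if }\|u\|,\|u'\|<r/2\text{ and }u-u'\perp e .
\end{equation}

It remains to choose $\psi$. Let $K$ consist of $k_*$ and the calls of index $i_*$ in $\supp\nu$. Put $u_k(p):=\nabla q(p)+\nabla\phi_k(p)$. Then $u_{k_*}(p_*)=0$. Also $W_k$ vanishes off $u_k(Y)$, because there the two minimizers $x_3,x_4$ coincide and lie outside $Y$.

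By Lemma~\ref{l:calls}\ref{i:one}, choose $p$ near $p_*$ so that the points $u_k(p)$, $k\in K$, are distinct and $u:=u_{k_*}(p)$ has norm less than $r/2$. Since $n\ge2$, there is $u'\in u+e^\perp$ of norm less than $r/2$ that differs from all these points. Take $\psi\ge0$ with $\psi(p)>0$, and with support so small that $u'\notin u_k(Y)$ for $k\in K$ and $u\notin u_k(Y)$ for $k\in K\setminus\{k_*\}$. Then \eqref{e:flat} reduces to
\[
\nu(k_*)W_{k_*}(u)=0 .
\]
The point $p$ is the unique minimizer of $q+\phi_{k_*}-\scal u\cdot$, so adding $\psi$ raises the minimum strictly. Thus $W_{k_*}(u)<0$, and $\nu(k_*)=0$ as required.

\medskip\noindent
\emph{Step 3: One formula covers all answers in $Z$.}
For $k\in\mathcal F$, let $\mu(k)$ be the constant from Step 2, and let $\mu(k):=0$ otherwise. The support of $\mu$ is finite. Indeed, if it contained distinct calls $k_1,k_2,\dots$, we could pick $z\in\bigcap_jZ_{k_j}$, since only countably many points of $Z$ are excluded. Then $\mu_z$ would have infinite support.

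The map $\Psi:=\Phi-\sum_k\mu(k)P_k$ is conservative. For $z\in Z$, the function $\mu_z-\mu$ is supported on calls forced by $\tau_z$. Hence $\Psi$ takes a constant value $\omega(z)$ on $\CC_{\tau_z}$. Apply Step 1 with $c=0$. It shows that $u\mapsto\omega(z(\scal eu))$ is the gradient of a $C^1$ function $H$ near $0$. For small $s$ and small $\eta\perp e$,
\[
H(se+\eta)-H(se)=\scal{\omega(z(s))}\eta .
\]
The left side has zero derivative in $s$, because $\nabla H(se+\eta)=\nabla H(se)$. So the component of $\omega$ orthogonal to a line is locally constant along that line.

On any open ball in $Z$ we can therefore write $\omega(z)-\omega(z')=t(z,z')(z-z')$ for $z\ne z'$. Summing around a nondegenerate triangle shows that its three factors $t$ agree. Any two segments in the ball are linked by a chain of such triangles, so $t$ is constant on the ball. As $Z$ is connected, $\omega(z)=w+tz$ on $Z$ for one $w\in\RR^n$ and one $t\in\RR$. Thus the conservative map
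\[
\Theta:=\Phi-w-tP_{k_0}-\sum_k\mu(k)P_k
\]
vanishes at every $\ff\in\CC_\tau$ for which $P_{k_0}\ff$ is not an $i_0$-node of $\tau$.

\medskip\noindent
\emph{Step 4: The formula also covers answers at nodes.}
Let $\ff\in\CC_\tau$, and suppose that $z:=P_{k_0}\ff$ is an $i_0$-node. Put $V:=V_\tau(i_0,z)$ and $v:=-\nabla\phi_{k_0}(z)$. Since $k_0$ is free, $v\notin V$. Choose a unit vector $e$ with $\scal ev>\sigma_V(e)$. Lemma~\ref{l:shape}\ref{i:dense} gives pairs $\ff^\delta\in\CC_{\tau_z}$ converging pointwise to $\ff$, with
\[
\partial f^\delta_{i_0}(z)=\conv\big((V+\delta\BB)\cup\{v\}\big)
\]
and with $\partial f_i^\delta(p)=V_\tau(i,p)+\delta\BB$ at the other nodes.

Let $0<s\le\delta<\scal ev-\sigma_V(e)$. Then $\ff^\delta-se\in\CC_\tau$ and $v+se\notin\partial f^\delta_{i_0}(z)$. So $P_{k_0}(\ff^\delta-se)$ differs from $z$, and it tends to $z$ as $s\downarrow0$. For small $s$ it is therefore not an $i_0$-node, and $\Theta(\ff^\delta-se)=0$. Letting $s\downarrow0$ gives $\Theta(\ff^\delta)=0$.

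By hypothesis, $\Theta$ is simple on $\CC_{\tau_z}$. Lemma~\ref{l:calls}\ref{i:cont} now gives $\Theta(\ff)=0$. Hence $\Theta=0$ on $\CC_\tau$.
\end{proof}

\begin{theorem}[rigidity]\label{t:rigid}
Let $n\ge2$, let \textbf{\textup{A1}}--\textbf{\textup{A2}} hold, and let the rule $\MM$ satisfy \textbf{\textup{M1}}--\textbf{\textup{M3}}.
\begin{enumerate}
\item\label{i:class} There are $w\in\RR^n$, finitely many calls $(i_j,\gamma_j,y_j)$ and numbers $c_j>0$ such that, for all $\ff\in\CC^2$ and $y\in U$,
\[
\prox\lambda{\MM(\ff)}(y)=w+\sum_jc_j\,\prox{\gamma_j}{f_{i_j}}\Big(\nabla\phi^*\big(\nabla\phi(y_j)+\tfrac{\gamma_j}\lambda\nabla\phi(y)\big)\Big).
\]
\item\label{i:unique} If $\MM$ also satisfies \textbf{\textup{M4}}, then there is $\alpha\in[0,1]$ such that $\MM(\ff)\sim\ave$ for all $\ff\in\CC^2$. The two functions differ by a constant on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
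Let $y_0:=\nabla\phi^*(0)$ and $\Phi(\ff):=\prox\lambda{\MM(\ff)}(y_0)$. For a fixed $\ff$, put $H:=\MM(\ff)+\phi/\lambda$. By \textbf{M3},
\begin{equation}\label{e:tilt}
\Phi(\ff-u)=\argmin\big(H-\scal u\cdot\big)=\prox\lambda{\MM(\ff)}\big(\nabla\phi^*(\lambda u)\big).
\end{equation}
By \textbf{M1}, the function $H^*$ is finite and \eqref{e:tilt} is a continuous selection of $\partial H^*$. It therefore equals $\nabla H^*$. So $\Phi$ is conservative and $u\mapsto\Phi(\ff-u)$ is monotone. Since the minimum in \eqref{e:tilt} is attained,
\begin{equation}\label{e:recover}
H=H^{**}\quad\text{on }\ran\nabla H^* .
\end{equation}

\ref{i:class}: Take a finite procedure for $\Phi$, and suppose that $\Phi$ is not simple on $\CC^2=\CC_\varnothing$. Consider a run that has reached a record $\tau$ such that $\Phi$ is not simple on $\CC_\tau$. Then $\CC_\tau\ne\varnothing$. The procedure cannot stop here, for $\Phi$ would be constant on $\CC_\tau$. So it makes a call $k$. By Proposition~\ref{p:step}, there is an answer $z$ such that $\Phi$ is not simple on $\CC_{\tau[k,z]}$.

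Repeating this gives an infinite run. For each $i$, the set of pairs $(p,v)$ recorded with index $i$ is cyclically monotone, because each finite subset lies in the graph of a subdifferential. By \cite[Theorem 24.8]{Rock}, the whole set lies in the graph of $\partial f_i$ for some $f_i\in\Gamma_0(\RR^n)$. If the set is empty, take $f_i=0$. Then $(f_1,f_2)\in\Gamma^2$, and the procedure never stops on this pair. This is a contradiction.

Hence \eqref{e:simple} holds on $\CC^2$, with $\mu\ge0$ by Lemma~\ref{l:sign}. The stated formula follows by taking $u=\nabla\phi(y)/\lambda$ in \eqref{e:tilt}.

\ref{i:unique}: Property \textbf{M4} gives
\[
w+\sum_{(\gamma,y)}\big(\mu(1,\gamma,y)+\mu(2,\gamma,y)\big)P_{(1,\gamma,y)}-P_{(1,\lambda,y_0)}=0\quad\text{on }\CC^2 .
\]
By Lemma~\ref{l:sign} and $\mu\ge0$, we have $w=0$, and $\mu$ is supported on $(1,\lambda,y_0)$ and $(2,\lambda,y_0)$, with weights $\alpha$ and $1-\alpha$. Fact~\ref{f:ave}\ref{i:sum} gives $\MM(\ff)\sim\ave$. Moreover, $H^*$ differs by a constant from the function $G$ of Fact~\ref{f:ave}. Now use \eqref{e:recover} and $U\subseteq\ran\nabla G$.
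\end{proof}

We call the number $\alpha$ in \ref{i:unique} the \emph{weight} of $\MM$. It lies in $]0,1[$ if $\MM$ is nondegenerate.

\begin{remark}
Conversely, any expression as in Theorem~\ref{t:rigid}\ref{i:class} that takes its values in $U$ comes from a rule satisfying \textbf{M1}--\textbf{M3}. With $k_j=(i_j,\gamma_j,y_j)$, take $[\scal w\cdot+\sum_jc_j(f_{i_j}+\phi_{k_j})^*]^*-\phi/\lambda$ on $\dom\phi$, and $+\infty$ elsewhere.
\end{remark}

\section{How much convexity must be lost?}\label{s:convex}

From now on we also assume:
\begin{itemize}
\item[\bfseries A3] $\phi$ is $C^2$ on $U$ with positive definite Hessian, and $A(x):=(\nabla^2\phi(x))^{-1}$.
\end{itemize}
This is part of assumption A5 in \cite{WB}. The dimension $n\ge1$ is arbitrary unless stated otherwise.

\begin{definition}
For $\alpha\in\,]0,1[$, the \emph{convexity defect} $\kappa_\alpha(\phi)$ is the least $\kappa\in[0,1]$ such that
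\begin{equation}\label{e:defect}
(1-\kappa)\big(\alpha A(x_1)+(1-\alpha)A(x_2)\big)\preceq A\big(\alpha x_1+(1-\alpha)x_2\big)\qquad(x_1,x_2\in U).
\end{equation}
\end{definition}

\begin{theorem}[exact loss of convexity]\label{t:defect}
Let \textbf{\textup{A1}}--\textbf{\textup{A3}} hold, let $\alpha\in\,]0,1[$, and let $\kappa\in[0,1]$. These statements are equivalent:
\begin{enumerate}
\item\label{i:all} $\lambda\ave+\kappa\phi$ is convex on $\dom\phi$ for all $f_1,f_2\in\Gamma$.
\item\label{i:quad} $\lambda\ave+\kappa\phi$ is convex on $U$ for all strongly convex quadratics $f_1,f_2$.
\item\label{i:kappa} $\kappa\ge\kappa_\alpha(\phi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A bar denotes the mean with weights $\alpha$ and $1-\alpha$. The implication \ref{i:all}$\Rightarrow$\ref{i:quad} is clear.

\ref{i:quad}$\Rightarrow$\ref{i:kappa}: Given $x_1,x_2\in U$ and $\varepsilon>0$, let $\lambda f_i:=\frac\varepsilon2\|\cdot-x_i\|^2-\scal{\nabla\phi(x_i)}\cdot$. By the inverse function theorem, $g_i:=(\lambda f_i+\phi)^*$ is $C^2$, with
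\[
\nabla g_i(0)=x_i,\qquad B_i:=\nabla^2g_i(0)=(\nabla^2\phi(x_i)+\varepsilon\Id)^{-1}.
\]
Hence $\lambda\ave+\phi=\bar g^*$ is $C^2$ near $\bar x$, with Hessian $\bar B^{-1}$ at $\bar x$. By \ref{i:quad}, $\bar B^{-1}\succeq(1-\kappa)A(\bar x)^{-1}$. Equivalently, $(1-\kappa)\bar B\preceq A(\bar x)$. Letting $\varepsilon\downarrow0$ gives \eqref{e:defect}.

\ref{i:kappa}$\Rightarrow$\ref{i:all}: Put
\[
J_\kappa(x_1,x_2):=\alpha\phi(x_1)+(1-\alpha)\phi(x_2)-(1-\kappa)\phi(\bar x).
\]
For positive definite $B$, the expression $\scal h{B^{-1}h}=\sup_v(2\scal vh-\scal v{Bv})$ is jointly convex in $(B,h)$. Let $A_i:=A(x_i)$. The second derivative of $J_\kappa$ in a direction $(h_1,h_2)$ is therefore at least
\[
\scal{\bar h}{\bar A^{-1}\bar h}-(1-\kappa)\scal{\bar h}{A(\bar x)^{-1}\bar h},
\]
which is nonnegative by \eqref{e:defect}. So $J_\kappa$ is convex on $U\times U$. Convexity extends to $\dom\phi\times\dom\phi$ by contracting toward a point of $U$ and using continuity of $\phi$ along segments \cite[Corollary 7.5.1]{Rock}. By \eqref{e:min}, for $x\in\dom\phi$,
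\[
\lambda\ave(x)+\kappa\phi(x)=\min_{\substack{x_1,x_2\in\dom\phi\\ \bar x=x}}\big[\lambda\alpha f_1(x_1)+\lambda(1-\alpha)f_2(x_2)+J_\kappa(x_1,x_2)\big].
\]
This is a partial minimum of a convex function, so it is convex.
\end{proof}

The case $\kappa=0$ answers the question in \cite[Section 4]{WB}. Let $S_\phi(x,y):=D_\phi(x,y)+D_\phi(y,x)$. The equivalence of \ref{i:A} and \ref{i:D} below is due to Bauschke and Borwein \cite{BB}.

\begin{corollary}\label{c:joint}
Let \textbf{\textup{A1}}--\textbf{\textup{A3}} hold, and fix any one $\alpha\in\,]0,1[$. These statements are equivalent:
\begin{enumerate}
\item\label{i:P} $\ave$ is convex for all $f_1,f_2\in\Gamma$, that is, $\kappa_\alpha(\phi)=0$.
\item\label{i:A} $A$ is concave on $U$ in the Loewner order.
\item\label{i:D} $D_\phi$ is jointly convex on $U\times U$.
\item\label{i:S} $S_\phi$ is convex on $U\times U$.
\end{enumerate}
\end{corollary}

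\begin{proof}
A continuous function that satisfies the concavity inequality for one fixed weight in $]0,1[$ is concave. Hence \ref{i:P}$\Leftrightarrow$\ref{i:A}.

Let $Q(x,h):=\scal h{\nabla^2\phi(x)h}$. The formulas
\[
Q(x,h)=\sup_v\big(2\scal vh-\scal v{A(x)v}\big),\qquad
\scal v{A(x)v}=\sup_h\big(2\scal vh-Q(x,h)\big)
\]
show that \ref{i:A} is equivalent to joint convexity of $Q$. The identity $D_\phi(x,y)=\int_0^1(1-t)Q(y+t(x-y),x-y)\,dt$ gives \ref{i:A}$\Rightarrow$\ref{i:D}, and \ref{i:D}$\Rightarrow$\ref{i:S} is immediate. Finally, $Q(x,h)=\lim_{t\downarrow0}t^{-2}S_\phi(x+th,x)$ gives \ref{i:S}$\Rightarrow$\ref{i:A}.
\end{proof}

Rigidity turns these statements about one average into lower bounds for other rules. We call $\phi$ \emph{well conditioned} if $c\Id\preceq\nabla^2\phi\preceq C\Id$ on $U$ for some $c,C>0$.

\begin{theorem}[lower bound for competing rules]\label{t:lower}
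Let $n\ge2$, let \textbf{\textup{A1}}--\textbf{\textup{A3}} hold, and let $\MM$ be a nondegenerate rule satisfying \textbf{\textup{M1}}--\textbf{\textup{M3}}. Let $\kappa\in[0,1]$, and suppose that $\lambda\MM(\ff)+\kappa\phi$ is convex on $U$ for all $\ff\in\CC^2$.
\begin{enumerate}
\item\label{i:mean} If $\MM$ satisfies \textbf{\textup{M4}} and has weight $\alpha$, then $\kappa\ge\kappa_\alpha(\phi)$. In particular, such a rule can preserve convexity only if $D_\phi$ is jointly convex on $U\times U$.
\item\label{i:full} If $U=\RR^n$ and $\phi$ is not well conditioned, then $\kappa=1$, whether or not \textbf{\textup{M4}} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{i:mean}: Combine Theorem~\ref{t:rigid}\ref{i:unique}, Theorem~\ref{t:defect} and Corollary~\ref{c:joint}.

\ref{i:full}: Let $w$ and $\mu\ge0$ be as in the proof of Theorem~\ref{t:rigid}. By nondegeneracy, $\supp\mu$ contains calls of both indices. Fix $k_*=(1,\gamma,y)\in\supp\mu$, points $p,x\in\RR^n$, and $\varepsilon>0$. Put
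\[
f_i:=\tfrac\varepsilon2\|\cdot\|^2-\scal{a_i}\cdot,\qquad
G:=\scal w\cdot+\sum_k\mu(k)(f_{i(k)}+\phi_k)^* .
\]
Choose $a_1$ so that $P_{k_*}\ff=p$. As a function of $a_2$, the sum $\sum_{i(k)=2}\mu(k)P_k\ff$ is the gradient of $\sum_{i(k)=2}\mu(k)(\frac\varepsilon2\|\cdot\|^2+\phi_k)^*$. This convex function is $1$-coercive because $\phi$ is finite, so its gradient is onto. We can thus choose $a_2$ so that $\nabla G(0)=x$.

The function $G$ is $C^2$, and
\[
\nabla^2G(0)\succeq\mu(k_*)\big(\varepsilon\Id+\tfrac1\gamma\nabla^2\phi(p)\big)^{-1}.
\]
In particular, $\ran\nabla G$ contains a neighborhood of $x$. By \eqref{e:recover}, $\MM(\ff)+\phi/\lambda$ agrees with $G^*$ there, up to a constant. The convexity hypothesis then gives $(1-\kappa)\nabla^2G(0)\preceq\lambda A(x)$. Letting $\varepsilon\downarrow0$, we obtain
\[
(1-\kappa)\mu(k_*)\gamma\,A(p)\preceq\lambda A(x)\qquad(p,x\in\RR^n).
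\]
If $\kappa<1$, taking first $p=0$ and then $x=0$ shows that $\phi$ is well conditioned.
\end{proof}

\begin{example}
The defect can be $0$, $1$, or a number in between.
\begin{enumerate}
\item Let $U=\RR^n$. A positive concave function on $\RR^n$ is constant, so $\kappa_\alpha(\phi)=0$ exactly when $\phi$ is quadratic. Also, \eqref{e:defect} gives $(1-\kappa)\alpha A(p)\preceq A(x)$ for all $p,x$. Hence $\kappa_\alpha(\phi)=1$ unless $\phi$ is well conditioned. For $\phi=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$, the coefficient of $\phi$ in \cite[Theorem 3.3(iv)]{WB} therefore cannot be lowered, even for quadratic inputs.

\item Let $\phi(x)=\sum_j(x_j^2/2-\ln x_j)$ on the positive orthant. Then $\kappa_\alpha(\phi)=\max\{\alpha,1-\alpha\}$. To see this, assume $\alpha\le1/2$. The matrix $A(x)$ is diagonal with entries $\chi(x_j^2)$, where $\chi(t)=t/(1+t)$ is concave and increasing with $\chi(0)=0$. For $s,t>0$,
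\[
\chi\big((\alpha s+(1-\alpha)t)^2\big)\ge\chi\big(\alpha(\alpha s^2+(1-\alpha)t^2)\big)\ge\alpha\big(\alpha\chi(s^2)+(1-\alpha)\chi(t^2)\big).
\]
The ratio of the outer terms tends to $1$ when $t=s^2$ and $s\downarrow0$.
\end{enumerate}
\end{example}

Theorems~\ref{t:rigid} and \ref{t:lower} fail on the real line, where convexity can always be kept.

\begin{example}
Let $n=1$ and $\alpha\in\,]0,1[$. For every $\phi$ satisfying \textbf{A1}--\textbf{A2}, there is a nondegenerate rule with values in $\Gamma$ that satisfies \textbf{M1}--\textbf{M4}. Its proximal mapping is
\[
(\phi^*)'\circ\big(\alpha\,\phi'\circ\prox\lambda{f_1}+(1-\alpha)\,\phi'\circ\prox\lambda{f_2}\big).
\]
\end{example}

\begin{proof}
For $u\in\RR$, let $p_i(u):=\prox\lambda{f_i}((\phi^*)'(u))$ and $s_i(u):=\phi'(p_i(u))$. The function $p_i$ is nondecreasing, and $u-s_i(u)\in\lambda\partial f_i(p_i(u))$. Hence both $s_i$ and $\Id-s_i$ are nondecreasing. The same is true of $s:=\alpha s_1+(1-\alpha)s_2$.

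The points $\big((\phi^*)'(s(u)),(u-s(u))/\lambda\big)$ thus form a monotone subset of $\RR^2$. Such a set lies in the graph of $\partial F$ for some $F\in\Gamma_0(\RR)$ \cite[Section 24]{Rock}. By Fact~\ref{f:prox}, $\MM(\ff):=F$ has the stated proximal mapping. Properties \textbf{M1}, \textbf{M2} and \textbf{M4} and nondegeneracy can be read off the formula. Adding one linear function to both inputs translates $s_1$, $s_2$ and $s$ by the same amount in $u$, which gives \textbf{M3}.
\end{proof}

\begin{remark}
Theorem~\ref{t:rigid} needs \textbf{M3}. Without it, a rule could choose its weight from the answer to a preliminary call. We do not know whether joint convexity remains necessary for a symmetric rule to preserve convexity when only \textbf{M1}, \textbf{M2} and \textbf{M4} are assumed. Theorems~\ref{t:rigid} and \ref{t:lower} concern exact evaluation by proximal calls. They do not cover approximate evaluation, or procedures that also read function values or gradients.
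\end{remark}

\section{The cost of minimizing the average}\label{s:min}

A nonconvex function may still be easy to minimize. We now show that any positive defect makes minimization hard in high dimension. For $m\ge1$, let $\phi^{(m)}(x^1,\dots,x^m):=\sum_j\phi(x^j)$ on $(\RR^n)^m$. This function again satisfies \textbf{A1}--\textbf{A3}. Calls and averages on the product space are taken with respect to it. The proof adapts the classical hidden-bump argument for nonconvex minimization \cite{NY} so that both inputs stay convex.

\begin{theorem}[exponential lower bound]\label{t:hard}
Let \textbf{\textup{A1}}--\textbf{\textup{A3}} hold, let $\alpha\in\,]0,1[$, and suppose that $D_\phi$ is not jointly convex on $U\times U$. Then there are $a,b\in U$ and $\varepsilon,c>0$ such that, for every $m\ge1$, some finite family of pairs of real-valued $\varepsilon$-strongly convex functions on $(\RR^n)^m$ has the following property. Draw a pair uniformly from the family, and let $\PP$ be its Bregman proximal average with weight $\alpha$. A procedure with at most $N$ calls, even a randomized one, outputs a point $x$ with
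\begin{equation}\label{e:goal}
\PP(x)\le\min_{\{a,b\}^m}\PP+cm
\end{equation}
with probability at most $(N+1)e^{-m/8}$. The same bound therefore holds for finding $x$ with $\PP(x)\le\inf\PP+cm$.
\end{theorem}

\begin{proof}
\emph{Step 1: An average on $\RR^n$ with two minimizers.}
By Theorem~\ref{t:defect} and Corollary~\ref{c:joint}, there are strongly convex quadratics $q_1,q_2$ whose average violates the convexity inequality at three points of $U$. By Fact~\ref{f:ave}\ref{i:range}, these points have minimizing pairs in \eqref{e:min} that lie in $U\times U$. Choose a compact convex set $B\subseteq U$ whose interior contains the six points of these pairs. With $J_0\ge0$ as in the proof of Theorem~\ref{t:defect}, put
\begin{align*}
\Lambda(x_1,x_2)&:=\alpha q_1(x_1)+(1-\alpha)q_2(x_2)+\tfrac1\lambda J_0(x_1,x_2),\\
\pi(x)&:=\min\{\Lambda(x_1,x_2):x_1,x_2\in B,\ \alpha x_1+(1-\alpha)x_2=x\}\qquad(x\in B).
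\end{align*}
The function $\pi$ agrees with the average at the three points. So $(\conv\pi)(x)<\pi(x)$ for some $x\in\inte B$. Take $v\in\partial(\conv\pi)(x)$. By compactness and Carath\'eodory's theorem, $(x,(\conv\pi)(x))$ is a convex combination, with positive weights, of points of the graph of $\pi$. Their abscissas all minimize $\pi-\scal v\cdot$, and they are not all equal.

Subtract $\scal v\cdot$ and a suitable constant from both quadratics. Then $\min\pi=0$, and the minimum is attained at two distinct points $a,b$. Let $(a_1,a_2)$ and $(b_1,b_2)$ be corresponding zeros of $\Lambda$ in $B\times B$. After exchanging the indices and the weights if necessary, $d:=\|a_1-b_1\|>0$.

The function $\Lambda$ is bounded below on $\dom\phi\times\dom\phi$ and Lipschitz near $B\times B$. For large $L$, replacing $q_i$ by $f_i:=q_i+L\dist(\cdot,B)$ therefore makes $\Lambda$ nonnegative everywhere and leaves it unchanged on $B\times B$. So $\ave\ge0$, with equality at $a$ and $b$. Choose $\varepsilon>0$ such that both $f_i$ are $2\varepsilon$-strongly convex.

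\medskip\noindent
\emph{Step 2: The family.}
Let $F_i(x):=\sum_jf_i(x^j)$. By separability, the average $\PP_0$ of $(F_1,F_2)$ is nonnegative and vanishes on $\{a,b\}^m$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{a,b\}^m$. Greedy selection thus gives $\Sigma\subseteq\{a,b\}^m$ with $|\Sigma|\ge e^{m/8}$ and with pairwise Hamming distances greater than $m/4$. For $s\in\Sigma$, let $s_i$ be obtained by replacing $a,b$ with $a_i,b_i$. With $R:=d\sqrt m/4$, the balls $B_s:=\BB(s_1,R)$ are disjoint. Put
\[
\psi_s(x):=\frac{\varepsilon R^2}8\Big(\max\Big\{0,\,1-\frac{\|x-s_1\|^2}{R^2}\Big\}\Big)^2 .
\]
This function is $C^1$ and supported in $B_s$, and $\nabla^2\psi_s\preceq\varepsilon\Id$ off the boundary of $B_s$. So $F_1-\psi_s$ is $\varepsilon$-strongly convex.

The family consists of the pairs $(F_1-\psi_s,F_2)$, $s\in\Sigma$. Let $\PP_s$ be their averages. Using $(s_1,s_2)$ in \eqref{e:min} gives
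\[
\PP_s(s)\le-\alpha\varepsilon R^2/8=-2cm,\qquad c:=\alpha\varepsilon d^2/256 .
\]
Hence \eqref{e:goal} requires $\PP_s(x)<0$.

\medskip\noindent
\emph{Step 3: Counting.}
Run a deterministic procedure on $(F_1,F_2)$, and let $x$ be its output. If $x\in\dom\phi^{(m)}$, let $(x_1,x_2)$ attain $\PP_0(x)$ in \eqref{e:min}. The answers and the point $x_1$ together meet at most $N+1$ of the balls $B_s$.

Take any other $s$. Then $\psi_s$ vanishes near each answer. Since a local minimizer of a convex function is global, the run on $(F_1-\psi_s,F_2)$ receives the same answers and outputs the same $x$. If $x\notin\dom\phi^{(m)}$, then $\PP_s(x)=+\infty$. Otherwise $(x_1,x_2)$ remains a local, hence global, minimizer of the convex problem in \eqref{e:min}, and $\PP_s(x)=\PP_0(x)\ge0$.

So the procedure succeeds for at most $N+1$ members of the family. For a randomized procedure, condition on its random choices.
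\end{proof}

\begin{remark}
The inputs in Theorem~\ref{t:hard} are real-valued and strictly convex. When $nm\ge2$, Theorem~\ref{t:rigid} therefore extends the bound, for minimization over $U^m$, to every rule of weight $\alpha$ that satisfies \textbf{M1}--\textbf{M4}.

If instead $D_\phi$ is jointly convex, then $\PP$ is convex. The Bregman proximal point iterates then satisfy the standard estimate $\PP(x_j)-\PP(x)\le D_{\phi^{(m)}}(x,x_0)/(\lambda j)$; see \cite{CT}. For any $a,b\in U$ and $c>0$, starting at $(a,\dots,a)$ achieves \eqref{e:goal} after $\lceil D_\phi(b,a)/(\lambda c)\rceil$ iterations of two calls each. Thus joint convexity decides whether the worst-case number of calls for \eqref{e:goal} is independent of $m$ or exponential in $m$.
\end{remark}

\end{document}
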